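\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\V{\mathcal{V}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\Bin{\mathrm{Bin}}
\def\Poi{\mathrm{Poi}}
\def\Ent{\mathrm{Ent}}
\def\Rco{R^{\mathrm{co}}}
\def\Rfi{R^{\mathrm{fi}}}

\begin{document}

\title{Sparse Recovery with Arbitrary Symmetric Observations of Binary Variables:\\
Dependent Designs Achieve Capacity in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $K=D^{\alpha+o(1)}$ salient variables among $D$ binary variables, where $0<\alpha<1$, the observations follow a known symmetric model, and the variables may be designed non-adaptively. Let $C$ be the largest mutual information per sample over IID variables, assumed bounded away from zero. For every such model we construct a design with $(1+\epsilon)K\log(D/K)/C$ samples and a polynomial-time decoder that finds the support up to $o(K)$ errors with high probability. No design and decoder do so with $(1-\epsilon)K\log(D/K)/C$ samples. The model need not be monotone, smooth or additive. Recovery is exact when polynomially small noise in the variables destroys a constant fraction of the information. Our designs use dependent variables, arranged in nested groups.
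\end{abstract}

\section{Introduction}

An unknown set $S$ of $K$ variables among $X=(X_1,\ldots,X_D)$ determines the law of an observation $Y$, and $S$ is to be found from $N$ samples. Aksoylar and Saligrama \cite{AS}, following \cite{malyutov,atia}, treat linear and nonlinear problems of this kind together. They describe the sample complexity by conditions of the form
\begin{equation}\label{eq:high}
N\,I(X_S;Y)>\log\binom DK .
\end{equation}
Their decoder searches through all sets. In their experiments lasso and orthogonal matching pursuit fall well short of the information-theoretic bounds, and more so when the variables are correlated. Two questions remain. Does the gap between algorithms and information belong to the observation model itself? Can dependence between variables only widen it?

For binary variables that we may design, and symmetric models with non-vanishing capacity, we answer both questions in the negative. When $K=D^{\alpha+o(1)}$, a suitable dependent design lets a polynomial-time decoder find all but $o(K)$ of the support at the threshold \eqref{eq:high}, with the sharp constant, for every such model.

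An example shows the difficulty. Let $Y$ consist of the majority and the parity of $X_S$, so that a sample carries about two bits. The majority responds weakly to each variable, and decisions based on it contain errors. The parity is useless while the contribution of even one variable is unknown. To reach capacity, a decoder must draw both bits from the same sample. A general model can mix such behaviors on all scales.

\subsection{Related Work and Contributions}

{\bf One algorithmic theorem for all symmetric models:}
General achievability results \cite{AS,AAS,SC} and sharp thresholds such as \cite{NZ,CS} use exhaustive decoders. Efficient schemes with sharp constants have been built one model at a time: for noiseless group testing \cite{optimal}, noisy group testing \cite{noisy}, and group testing with a constant threshold \cite{threshold}. Those works also treat exact recovery in their models, where it can cost more than \eqref{eq:high}. For quantitative group testing, the efficient schemes of \cite{HM,HHMR} are within constant factors of the threshold. The closest general efficient result is \cite{CJZ}. It covers monotone models with binary output and is optimal up to constant factors for the noisy ones. We allow any output and any dependence on the number of active salient variables, and we obtain the sharp constant for approximate recovery.

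{\bf Dependence as a resource:}
With IID variables there is evidence of computational gaps, for instance in group testing \cite{lowdeg}. With uniform IID variables and noisy parity observations, the problem is that of learning sparse parities with noise. In the bouquet model \cite{bouquet} used in \cite{AS}, all variables share one latent component. We use a hierarchy of such components, each shared within the cells of a partition. The partitions are matched to the model so that the information arrives in an order in which simple tests can use it.

{\bf Techniques:}
We use several known ideas: separate decoding of variables \cite{separate}, rate splitting for multiple access \cite{RU,GRUW}, decoding down a tree of cells \cite{CN,PS}, and spatial coupling with a seed and a cleaning step \cite{DJM,BDM,optimal}. Our scores are point-process log-likelihood ratios, and the process behind them is a discrete relative of the one in \cite{KL}. What is new is a layering that loses almost no information in any model, its combination with a sliding window in the same samples, and a repair step that recovers cell counts modulo the shifts that the model cannot see.

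\subsection{Problem setup}

\textbf{Notation.} Samples are the rows of the $N\times D$ matrix $X^N$. Logarithms are natural, $\Ent$ is entropy, and limits are taken as $D\to\infty$.

\textbf{Problem setup.} A symmetric model for binary variables depends only on a count:
\begin{equation}\label{eq:model}
Y\sim W_T,\qquad T=\sum_{k\in S}X_k .
\end{equation}
Here $W_0,\ldots,W_K$ are arbitrary probability laws on an arbitrary space, and they may change with $D$. Let $I(p)=I(X_S;Y)$ for IID Bernoulli($p$) variables, and let $C=\max_pI(p)$.

A decoder is \emph{polynomial-time} if it performs $D^{O(1)}$ real arithmetic operations, given $X^N$, the random choices made in the design, the likelihoods of each observation under $W_0,\ldots,W_K$, and polynomially many precomputed constants that depend only on the model and on $\epsilon$.

\section{Recovery and Error Bounds}

We make the following assumptions.
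\begin{enumerate}[({A}1)]
\item \textbf{Equiprobable support:} $S$ is uniform among sets of known size $K=D^{\alpha+o(1)}$, with $0<\alpha<1$ fixed.
\item \textbf{Known symmetric model:} The variables are binary, and the observations are conditionally independent and follow \eqref{eq:model}. There are no unknown coefficients.
\item \textbf{Non-adaptive design:} We choose the law of $X^N$, which is independent of $S$.
\end{enumerate}

\subsection{Recovery Conditions}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $p=p_D$ satisfy $\liminf I(p)>0$. For every $\epsilon>0$ there are a random design with at most
\[
(1+\epsilon)\,\frac{K\log(D/K)}{I(p)}
\]
samples and a polynomial-time decoder such that, with probability tending to one,
\[
|\hat S\triangle S|\le K\exp\big(-(\log D)^{1/3}\big).
\]
In particular, if $\liminf C>0$, this holds with $C$ in place of $I(p)$.
\end{theorem}

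Exact recovery at this sample size is impossible in general. It fails for noiseless group testing when $\alpha>\log2/(1+\log2)$ \cite{optimal}. It does hold for models that are sensitive to noisy variables.

\begin{theorem}\label{thm:exact}
In Theorem \ref{thm:main} one can ensure $\Pr[\hat S=S]\to1$ under either of the following conditions.
\begin{enumerate}[(a)]
\item $I(p)/(\log\log D)^2\to\infty$.
\item $p\le1/2$ and $\liminf I(X_S;Y|\tilde X_S)/I(p)>0$. Here $X$ is IID Bernoulli($p$), and $\tilde X$ is obtained by changing each one to a zero independently with probability $K^{-\beta}$, for some fixed $\beta>0$.
\end{enumerate}
\end{theorem}

The matching necessary condition is a standard Fano argument, included for completeness.

\begin{theorem}\label{thm:nec}
Assume (A1)--(A3) and $\liminf C>0$. If some design and decoder achieve $|\hat S\triangle S|=o(K)$ with probability tending to one, then $N\ge(1-o(1))K\log(D/K)/C$.
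\end{theorem}

\subsection{Design and Decoder}

\textbf{Layers.} A Bernoulli row is the OR of independent layers of geometrically decreasing density. Suppose that the count produced by the earlier layers is known. We can then test each candidate separately against the next layer. The rates of these tests add up to almost $I(p)$, whatever the model.

\textbf{Nested cells.} To learn a layer's count we would seem to need $S$. Dependence removes this circularity. In each of the first, \emph{coarse}, layers all variables in a cell share one symbol, so it is enough to know which cells are occupied. Each layer then pays for one refinement of the cells.

\textbf{Sliding window.} The remaining, \emph{fine}, layers can be numerous and individually too weak to pay for a refinement. We concentrate each on one class of variables and shift the classes from one group of rows to the next. Each class then collects the information of all fine layers at once.

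\textbf{Repair.} The fine layers need the coarse counts very precisely, but the exact occupancy of a cell may be unobservable. For example, parity cannot distinguish two salient variables from none. Using $o(N)$ further rows, we find all occupancies either exactly or modulo an integer $d$ such that moderate shifts of $T$ by multiples of $d$ hardly affect $Y$.

\section{Applications}

Let $h_2$ denote binary entropy, and let $\varrho<1/2$ be fixed. All statements below assume (A1)--(A3).

\subsection{Thresholds, linear models and noisy variables}

Let $Y$ be the indicator of $T\ge t_*$, flipped with probability $\varrho$, where $1\le t_*\le K$ may grow with $K$. Some $p$ makes the indicator unbiased, so $C=\log2-h_2(\varrho)$. Theorems \ref{thm:main} and \ref{thm:nec} give the threshold $K\log(D/K)/C$ for efficient approximate recovery, for every $t_*$. This includes group testing and 1-bit compressive sensing with equal coefficients and $\pm1$ variables.

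For $Y=K^{-1/2}\sum_{k\in S}(2X_k-1)$ plus Gaussian noise of fixed variance $1/\mathrm{SNR}$, the same holds with $C=\frac12\log(1+\mathrm{SNR})+o(1)$. Logistic and phaseless observations of this sum also have the form \eqref{eq:model}. So does any model in which the designed variables are independently flipped or dropped before they act on $Y$. The theorems apply to each of these when $\liminf C>0$.

\subsection{Sensitive models}

For the parity of $T$ flipped with probability $\varrho$, we have $C=\log2-h_2(\varrho)$. For the majority and parity together, $C=2\log2-o(1)$. Both satisfy Theorem \ref{thm:exact}(b) with $p=\beta=1/2$. For $Y=T$ we have $C=(\frac12+o(1))\log K$, and Theorem \ref{thm:exact}(a) applies. In all three cases exact recovery is possible in polynomial time with $(1+\epsilon)K\log(D/K)/C$ samples.

\section{Discussion}

Under (A1)--(A3) and non-vanishing capacity, the mutual information formula gives the sample complexity of efficient approximate recovery. Any computational gap in this class is therefore caused by the choice of variables. The freedom to design them is essential to our argument, and we make no claim about data whose law is imposed, as in \cite{AS}. The construction is asymptotic and its lower-order terms are large. Larger input alphabets, unknown coefficients, and the threshold for exact recovery in general models are not treated here.

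\appendix
\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Proof of Theorem \ref{thm:nec}}

Given the design, the count in a row with $j$ ones is hypergeometric. Its total variation distance $\gamma$ from $\Bin(K,j/D)$ is $O(K/D)$ \cite{DF}. Write the two laws as mixtures with a common component $\nu$ of weight $1-\gamma$, and let $I_\nu$ be the information for input law $\nu$. Concavity gives $(1-\gamma)I_\nu\le C$. Hence the row carries at most
\[
h_2(\gamma)+(1-\gamma)I_\nu+\gamma\log(K+1)\le C+o(1)
\]
nats about $S$. Conditional independence gives $I(S;\hat S)\le N(C+o(1))$. On the other hand, the recovery guarantee implies $\Ent(S|\hat S)=o(K\log D)$, while $\Ent(S)\sim K\log(D/K)$. \qed

\subsection*{Conventions for Theorems \ref{thm:main} and \ref{thm:exact}}

Exchanging the two symbols if necessary, assume $p\le1/2$. Fix $0<\eta\le\min(\epsilon/11,1/20)$. Put $I=I(p)$, $\sigma^2=Kp$, $L=\log(D/K)$, and
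\[
\Lambda=\log D,\qquad \Gamma=\lceil e^{(\log\Lambda)^2}\rceil,\qquad K'=K/\Gamma,\qquad
m_*=Ke^{-\Lambda^{0.4}},\qquad m=Ke^{-\Lambda^{1/3}}.
\]
Since $I\le\Ent(T)$, we have $\sigma=\Omega(1)$ and $I\le\log(K+1)$. Set $W_t=W_0$ for $t<0$ and $W_t=W_K$ for $t>K$.

Implicit constants may depend on $\alpha$, $\eta$ and the lower bound on $I$. We write $x\lesssim y$ for $x\le\Lambda^{O(1)}y$. A quantity is \emph{negligible} if it is $\Lambda^{-\omega(1)}$; an example is $1/\Gamma$. The letter $\delta$ denotes negligible quantities, which may change from line to line. For laws, $\approx$ means negligible total variation distance. ``W.o.p.'' means with probability $1-D^{-\omega(1)}$. We use three facts.

\begin{enumerate}[({F}1)]
\item If $U\sim\Bin(n,q)$ with $q\le1/2$, then $\TV(U+x,U+x')=O(|x-x'|/\sqrt{nq})$ for integers $x,x'$. Indeed, by unimodality $\TV(U,U+1)$ is the largest point mass of $U$.

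\item If $q$ is negligible and $|n-\bar n|\lesssim\sqrt{\bar n}$, then $|nq-\bar nq|\le\delta\sqrt{\bar nq}$ and $\Bin(n,q)\approx\Poi(\bar nq)$. This follows from $\TV(\Bin(n,q),\Poi(nq))\le q$ \cite{BH} and, by Pinsker's inequality, $\TV(\Poi(u'),\Poi(u))\le|u'-u|/\sqrt u$.

\item Let $n\ge\sqrt K$ bits, each of mean $q\le1/2$, form independent groups of size at most $\Lambda$, with all but $\delta n$ bits in singleton groups. Then their sum is $\approx\Bin(n,q)$. To see this, note that the sum of the exceptional bits differs from a binomial of the same mean by $\lesssim\sqrt{\delta nq}$ in expectation, and apply (F1). By (F1) the conclusion survives conditioning on one bit being zero, if that bit is a singleton or if $nq\ge\Gamma$.
\end{enumerate}

\subsection*{The ideal row}

Let $w=O(\Lambda)$ be the largest integer with $\eta(1-\eta)^{w-1}\sigma^2\ge1/\Lambda$. Put $p_c=p(1-(1-\eta)^c)$ for $0\le c\le w$, put $p_{w+1}=p$, and let
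\[
v_c=K(p_c-p_{c-1}),\qquad q_c=\frac{p_c-p_{c-1}}{1-p_{c-1}} .
\]
In an \emph{ideal row}, $K$ variables start off. At layer $c=1,\ldots,w+1$, each one that is still off is switched on independently with probability $q_c$. Let $\tau_c$ be the number on after layer $c$. Then $T=\tau_{w+1}\sim\Bin(K,p)$, and we draw $Y\sim W_T$. We also consider rows \emph{started at} $(c_0,t_0)$, meaning that $\tau_{c_0}=t_0$. The start is \emph{typical} if $0\le t_0\le K$ and $|t_0-Kp_{c_0}|\le\Lambda^3\sigma$.

Fix $c\le w$ and abbreviate
\[
\tau=\tau_{c-1},\qquad B=\tau_c-\tau,\qquad \bar B=(K-\tau)q_c .
\]
Let $P_c(y|t)$ be the density of $Y$ given $\tau=t$. Let $r_c(t,y)=P_c(y|t+1)/P_c(y|t)$, with $r_c(K,y)=1$, and write $r=r_c(\tau,Y)$. A variable that is off before layer $c$ ends up on with probability $q_c/\eta$. Bayes' rule, applied to each such variable, gives
\begin{equation}\label{eq:bayes}
\E[B|\tau,Y]=\bar Br,\qquad \E[T-\tau|\tau,Y]=\bar Br/\eta .
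\end{equation}
With $\psi(r)=r\log r-r+1$, define the \emph{rate}
\[
R_c=\E[\bar B\psi(r)]=\E\big[\bar B\,\KL(P_c(\cdot|\tau+1)\,\|\,P_c(\cdot|\tau))\big].
\]
Write $R_c(t_0)$ for the rate of a row started at $(c_0,t_0)$, where $c_0<c$ will be clear from the context. Thus $R_c=\E R_c(\tau_{c_0})$.

\begin{lemma}\label{lem:rates}
We have $0\le R_c(t_0)\le\eta$. For $0\le c_0\le w$,
\[
\sum_{c_0<c\le w}R_c\ge(1-\eta)\,I(T;Y|\tau_{c_0})-o(1).
\]
\end{lemma}

\begin{proof}
Use $\psi(r)\le(r-1)^2$. By \eqref{eq:bayes} and Jensen's inequality, $\E[(r-1)^2|\tau]\le\mathrm{Var}(T|\tau)\eta^2/\bar B^2\le\eta/\bar B$. This gives the first claim.

Let $A^c$ be the vector of on/off values after layer $c$, with $1\le c<w$. Its coordinates are independent given $A^{c-1}$, so
\[
I(\tau_c;Y|\tau_{c-1})=I(A^c;Y|A^{c-1})\le\sum_kI(A^c_k;Y|A^c_{-k},A^{c-1}_k).
\]
For a Bernoulli($q$) input with output laws $Q_0,Q_1$, the information is at most $q\,\KL(Q_1\|Q_0)$. The sum is therefore at most $v_c\mathcal K$, where
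\[
\mathcal K=\E\,\KL(P_{c+1}(\cdot|t+1)\,\|\,P_{c+1}(\cdot|t)),\qquad t\sim\Bin(K-1,p_c).
\]
Writing $K-\tau_c$ as a sum of indicators shows that $R_{c+1}=v_{c+1}\mathcal K=(1-\eta)v_c\mathcal K$. Hence $R_{c+1}\ge(1-\eta)I(\tau_c;Y|\tau_{c-1})$.

Now sum over $c$ and use the chain rule. The remainder $I(T;Y|\tau_{w-1})$ is at most $\Ent(T-\tau_{w-1})$. This is $o(1)$, because $T-\tau_{w-1}$ is a nonnegative integer of mean $O(1/\Lambda)$.
\end{proof}

\subsection*{Scores}

For $c\le w$, set $g_c(t,y)=\log\max\{r_c(t,y),1/\Lambda\}$ if $0\le t<K$ and $|r_c(t,y)-1|\le\Lambda^3/\sqrt{v_c}$. Set $g_c(t,y)=0$ otherwise. As $v_c\ge1/\Lambda$,
\begin{equation}\label{eq:gbounds}
|g_c|=O(\log\Lambda),\qquad |g_c|+|e^{g_c}-1|\lesssim v_c^{-1/2},\qquad 0\le e^{g_c}-1-g_c\lesssim v_c^{-1}.
\end{equation}

A candidate is a variable or a set of variables. It is \emph{active} in a row if it is off just before the layer being tested. Suppose this layer gives it a Bernoulli($q$) symbol $\xi$, with $q\le\eta$. Given a \emph{state} $t$, which is the decoder's value for the count before the layer, its score is
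\[
Z=\xi g-q(e^g-1),\qquad g=g_c(t,Y).
\]
An inactive candidate scores zero. If $\xi$ is independent of everything else in this formula, then $\E e^Z\le1$. Consequently,
\begin{equation}\label{eq:null}
\Pr[\text{total score of a candidate with no salient variable}\ge x]\le e^{-x},
\end{equation}
provided that the states were computed without its tested symbols.

\begin{lemma}\label{lem:score}
Condition a row on a salient variable $u$ being active, and suppose that $v_c/q\ge\sqrt K$. Suppose that, given the earlier layers, $u$ belongs to an exchangeable set $G$ of active salient variables with independent symbols, and that $q|G|=(1\pm\delta)v_c$ w.o.p. Let $B'$ be the sum of their symbols.

Suppose also that the row can be coupled with an ideal row, either unconditioned or with a typical start, so that outside an event of negligible probability the state equals $\tau$, the observations agree, and
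\[
|(B'-q|G|)-(B-\bar B)|\le\delta\sqrt{v_c}.
\]
If $R$ is the rate of this ideal row, then the score of $u$ satisfies
\[
\E Z\ge\frac q{v_c}\big((1-o(1))R-\delta\big),\qquad
\E Z^2\le\frac q{v_c}\big(O(\log\Lambda)R+\delta\big),\qquad |Z|=O(\log\Lambda).
\]
\end{lemma}

\begin{proof}
Write $v=v_c$, and consider first the ideal row. There $\bar B=(1\pm\delta)v$ w.o.p. By Bernstein's inequality, $\zeta=\eta(T-\tau)/\bar B-1$ is $O(\Lambda^{5/2}/\sqrt v)$ w.o.p. Since $\zeta$ is polynomially bounded and $r-1=\E[\zeta|\tau,Y]$, we get $|r-1|\le\Lambda^3/\sqrt v$ w.o.p.

On this event $rg-e^g+1$ equals $\psi(r)$ if $r\ge1/\Lambda$, and it is $1-o(1)\ge(1-o(1))\psi(r)$ otherwise. By \eqref{eq:bayes},
\begin{equation}\label{eq:idealmean}
\E[(B-\bar B)g-\bar B(e^g-1-g)]=\E[\bar B(rg-e^g+1)]\ge(1-o(1))R-\delta .
\end{equation}
Next, $q\Lambda^3/\sqrt v=o(1)$, so $qe^g\le1$ and $|Z|=O(\log\Lambda)$. The value $e^g$ lies between $r$ and $1$. The elementary inequalities
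\[
x\log^2x=O(1+\log^+x)\,\psi(x),\qquad (x-1)^2\le2\max(1,x)\,\psi(x)
\]
then give $\E[Bg^2+q\bar B(e^g-1)^2]=O(\log\Lambda)R$.

In the actual row, exchangeability lets us replace $Z$ and $Z^2$ by their averages over $G$. We have
\[
\sum_GZ=(B'-q|G|)g-q|G|(e^g-1-g),\qquad \sum_GZ^2\le2B'g^2+2q^2|G|(e^g-1)^2 .
\]
Where the coupling succeeds, \eqref{eq:gbounds} shows that the right sides differ from their ideal counterparts by $\delta$. All these expressions have second moment $\lesssim1$, so by Cauchy--Schwarz the failure event also contributes only $\delta$. Finally, $1/|G|=(1\pm\delta)q/v$ w.o.p.
\end{proof}

We apply the lemma to independent rows for which $\sum q/v_c\lesssim1$. Put $\ell=\sum\Pr[u\text{ active}]\,(q/v_c)R$, the sum being over these rows. If $\ell\ge1$, Bernstein's inequality gives
\begin{equation}\label{eq:true}
\Pr[\text{total score of }u<(1-\eta)\ell]\le\exp(-\Omega(\ell/\log\Lambda)).
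\end{equation}

A \emph{$(d,H)$-smoothed} score is the average of the scores with states $t+dz$, over $0\le z<H$. By Jensen's inequality, \eqref{eq:null} remains valid for smoothed scores. So does \eqref{eq:true}, if Lemma \ref{lem:score} applies to the state $t+dz$ with an independent uniform $z$.

\subsection*{The main rows}

Let $c_1=\min\{w,\lceil12\eta^{-1}\log\Gamma\rceil\}$. The layers $c\le c_1$ are \emph{coarse} and the other $w'=w+1-c_1$ layers are \emph{fine}. Put
\[
\Rco=\sum_{c\le c_1}R_c,\qquad \Rfi=\sum_{c_1<c\le w}R_c,\qquad \lambda=K(p-p_{c_1}).
\]
Coarse layers satisfy $v_c\ge\sigma^2/\Gamma^{O(1)}$. If $\Rfi>0$, then $c_1<w$, and hence $1/\Lambda\le\lambda\le\sigma^2/\Gamma^{12}$.

Let $N$ be the least multiple of $\Gamma^2$ above $(1+10\eta)KL/I$. Then $N=\Omega(K)$ and $N=O(K\Lambda)$. By Lemma \ref{lem:rates},
\begin{equation}\label{eq:budget}
(1-3\eta)\,\frac NK\,(\Rco+\Rfi-\eta I)\ge(1+\eta)L .
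\end{equation}

Split the variables into $\Gamma$ \emph{classes} of nearly equal size. Let $\ell_0=\Lambda^{0.6}$. Split each class into $\lceil K'e^{\ell_0}\rceil$ nearly equal \emph{cells}, which form the partition $\V_0$. For $1\le c\le c_1$, put $\ell_c=NR_c/K$. Let $J_c=\lfloor e^{(1-3\eta)\ell_c}\rfloor$ if $\ell_c\ge\ell_0$, and $J_c=1$ otherwise. Form $\V_c$ by splitting each cell of $\V_{c-1}$ into $J_c$ nearly equal children, omitting parts with no elements. The cells of $\V_{c_1}$ have size at most
\begin{equation}\label{eq:size}
\big\lceil\exp\big(L-(1-3\eta)N\Rco/K+o(\Lambda)\big)\big\rceil .
\end{equation}

A \emph{layer of density $q$} on a family of disjoint sets gives each set an independent Bernoulli($q$) symbol. It switches on all variables in the sets with symbol one. Every row is the OR of its layers. A \emph{pattern} is a layer drawn once and reused in a block of rows. Its \emph{count} is the number of salient variables it switches on. All other layers are drawn afresh in each row.

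There are $N$ main rows, in $\Gamma$ equal groups, and there are three cases.
\begin{enumerate}[(i)]
\item $\Rfi\le\eta I$. Coarse layer $c$ has density $q_c$ on $\V_c$. Fine layer $c$ has density $q_c$ on single variables.
\item $\Rfi>\eta I$ and $\Rco>\eta I$. The coarse layers are as in (i). In group $i$, the fine layer $c=c_1+s$ acts only on the single variables of class $i+s\pmod\Gamma$, with the negligible density $v_c/((1-p_{c_1})K')$. These $w'$ classes form the \emph{window} of the row.
\item $\Rfi>\eta I\ge\Rco$. The fine layers are as in (ii). The coarse layers are replaced by $\Gamma$ patterns of density $p_{c_1}$ on single variables. Each pattern is used in $N/\Gamma^2$ rows of every group.
\end{enumerate}

Write $\kappa_V=|S\cap V|$. A salient variable is \emph{isolated} if its $\V_0$-cell contains no other. With probability tending to one, $S$ has the following properties.
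\begin{itemize}
\item Each class contains $K'\pm\Lambda\sqrt{K'}$ salient variables.
\item Each cell of $\V_0$ contains at most $\Lambda$ of them, and at most $m_*$ are not isolated.
\item In case (ii), $\kappa_V\le b$ on $\V_{c_1}$, for a constant $b$.
\end{itemize}
The first follows from hypergeometric concentration. For the others, a cell of size $s$ contains $j$ or more salient variables with probability at most $(sK/D)^j$. Here $sK/D\le2e^{-\ell_0}$ on $\V_0$, and in case (ii) $sK/D\le D^{-\Omega(1)}$ on $\V_{c_1}$ by \eqref{eq:size}. We fix such an $S$ from now on, and put $b=1$ in case (iii).

In cases (ii) and (iii), each class has $(1-p_{c_1})K'\pm O(\Lambda^2\sqrt{K'})$ salient variables that are off before the fine layers, w.o.p. Given this, (F2) yields
\begin{equation}\label{eq:poi}
(\text{numbers of salient variables switched on by the fine layers})\approx\bigotimes_{c>c_1}\Poi(v_c).
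\end{equation}
The same holds in an ideal row, given a typical value of $\tau_{c_1}$.

\begin{lemma}\label{lem:couple}
Let $c\le c_1$, and let $u$ be isolated. Write $\tau'$ for the true count before layer $c$. The hypotheses of Lemma \ref{lem:score} hold with $q=q_c$ in the following situations.
\begin{enumerate}[(a)]
\item The row is a main row in case (i), or in case (ii) with $u$ outside the window. The state is $\tau'+z$, where $z$ is independent, $0\le z\le\sqrt{v_c}/\Gamma$, and $z=0$ if $c=1$. The ideal row is unconditioned.
\item The row adds layers of densities $q_c,\ldots,q_{w+1}$ on $\V_0$ to a fixed pattern on $\V_0$. The state is a typical $t=\tau'+z$ with $|z|\le\sqrt{v_c}/\Gamma$. The ideal row is started at $(c-1,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ consist of the active isolated variables, excluding those in the window if there is one. It contains all but $\delta K$ of the active salient variables. In case (ii), \eqref{eq:poi} lets us replace the fine layers by those of case (i), which changes the observation with negligible probability.

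In (a), (F3) and (F1) let us couple the state with the ideal $\tau$. In (b) they are equal. Pair as many variables of $G$ as possible with ideal variables that are off, and give the members of each pair the same future. At most $\delta K$ variables that are off remain unpaired on either side. The two centered layer counts then differ by a centered variable of variance at most $\delta v_c$. Chebyshev's inequality gives the required bound on their difference.

The two final counts differ by $z$ and by the contributions of the unpaired variables. These contributions have means within $|z|$ of each other, and variances $\lesssim\delta v_c$. The expected absolute difference of the final counts is thus at most $\delta\sqrt{v_c}$. The paired variables switched on after layer $c$ form a binomial of mean $\Omega(v_c)$. By (F1) we can recouple this binomial so that the final counts, and hence the observations, agree outside an event of negligible probability.
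\end{proof}

The decoder knows the occupancies only approximately, and its errors depend on the main rows. The next lemma allows for this. Let $A_{nV}$ indicate that $V\in\V_{c'}$ is on after layer $c'\le c_1$ in row $n$. Suppose that $\hat\kappa\equiv\kappa\pmod d$ on $\V_{c'}$, with $d\ge1$. We estimate the count $\sum_V\kappa_VA_{nV}$ by
\begin{equation}\label{eq:state}
\text{the point of }\ \sum_V\hat\kappa_VA_{nV}+d\Z\ \text{ nearest to }\ Kp_{c'}+\sum_V\hat\kappa_V(A_{nV}-p_{c'}).
\end{equation}

\begin{lemma}\label{lem:stable}
In cases (i) and (ii), let $H\ge\sigma/\Gamma^{O(1)}$ and $m_*\le m'\le m$. W.o.p.\ the following holds simultaneously for all integer vectors $\hat\kappa\equiv\kappa\pmod d$ whose $\ell_1$-error is at most $m'$ in total and $O(\Lambda)$ inside each cell of $\V_0$.

Replace the true count after layer $c'$ by \eqref{eq:state} in the states used for a later layer $c$. Then the total $(d,H)$-smoothed score for layer $c$ changes by more than $\Lambda^{-2}$ for at most $m'\Gamma^{O(1)}$ of the salient variables tested. For coarse $c$ we count only isolated variables.
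\end{lemma}

\begin{proof}
Let $e=\hat\kappa-\kappa$, and let $\varepsilon_n\in d\Z$ be the error of \eqref{eq:state}. The true count lies in the coset in \eqref{eq:state}, so
\[
|\varepsilon_n|\le2\Big|\sum_Ve_V(A_{nV}-p_{c'})\Big|.
\]
Different cells of $\V_0$ are independent, so $\E\varepsilon_n^2=O(\Lambda m'p)$ for fixed $e$. The quantity $\mathcal E=\sum_n\min(1,\varepsilon_n^2/H^2)$ is a sum of independent terms in $[0,1]$, with mean at most $m'\Gamma^{O(1)}$. There are at most $(2D+1)^{m'}$ vectors $e$. The Chernoff bound and a union bound give $\mathcal E\le m'\Gamma^{O(1)}$ for all of them, w.o.p.

Write the score of an active variable as $(\xi-q)g-q(e^g-1-g)$. The error $\varepsilon_n$ changes the $(d,H)$-average of a bounded function by at most $2\min(1,|\varepsilon_n|/H)$ times its supremum. Suppose that $n_1$ rows and $n_2$ salient variables take part in the layer. Then $q(n_1+n_2)\lesssim v_c$ and $q/v_c\le2\Gamma/K$. By \eqref{eq:gbounds}, the total change in the second term of the score is $\lesssim(q/v_c)\sqrt{n_1\mathcal E}$, which is negligible.

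For the first term, form the matrix with entries $\xi_{nu}-q$ at active positions and zeros elsewhere. Given the earlier layers, its entries are independent, centered, bounded by one, and of variance at most $q$. By the matrix Bernstein inequality \cite{tropp}, its norm is $O(\Lambda\sqrt{q(n_1+n_2)}+\Lambda^2)\lesssim\sqrt{v_c}$ w.o.p. The vector of changes in the averaged $g$ has squared norm $\lesssim\mathcal E/v_c$. The squared changes of the first term therefore sum to $\lesssim\mathcal E$, which proves the lemma.
\end{proof}

Below, several error counts have expectation at most $K\exp(-\Lambda^{0.45})$. There are $O(\Gamma)$ of them. By Markov's inequality, all are at most $m_*$ with probability tending to one.

\subsection*{Decoding the coarse layers}

\begin{lemma}\label{lem:coarse}
In cases (i) and (ii), using $o(N)$ further rows, the decoder finds a set of cells of $\V_{c_1}$, at most one inside each cell of $\V_0$. With probability tending to one, its indicator $\hat\kappa$ satisfies $\|\hat\kappa-\kappa\|_1\le m_*\exp(O((\log\Lambda)^4))$.
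\end{lemma}

\begin{proof}
\emph{The first partition.} In these cases $\eta I\le\Rco\le\eta c_1$. So $I=O((\log\Lambda)^2)$, and some coarse layer $c$ has $R_c=\Omega((\log\Lambda)^{-2})$. Add $\lceil\Lambda^{1/2}\rceil$ blocks of $\lceil K\Lambda^{1/5}\rceil$ rows, which is $o(N)$ rows in all. Each block has its own pattern of density $p_{c-1}$ on $\V_0$, and its rows are as in Lemma \ref{lem:couple}(b).

Cut the typical values at level $c-1$ into intervals of at most $\lceil\sqrt{v_c}/\Gamma\rceil$ integers, using $\Gamma^{O(1)}$ intervals. From each interval select a value $t$ that maximizes $R_c(t)$. For a cell of $\V_0$, maximize its total score in each block over the selected states, and add the maxima. Accept the cell if the sum is at least $2\ell_0$.

For an unoccupied cell, a union bound over the choices of states costs a factor $\exp(O(\Lambda^{1/2}\log\Gamma))=e^{o(\ell_0)}$. By \eqref{eq:null}, the expected number of such cells accepted is at most $Ke^{-\ell_0/2}$.

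Let $u$ be isolated. In each block the pattern count $t_0$ is typical w.o.p., and the selected state in its interval has rate at least $R_c(t_0)$. The quantities $R_c(t_0)\mathbf 1\{u\text{ off in the pattern}\}$ are independent across blocks and lie in $[0,1]$. By (F3) their mean is at least $R_c/2-\delta$. By Hoeffding's inequality their sum is at least $\Lambda^{1/2}R_c/4$, except with probability $\exp(-\Omega(\Lambda^{1/2}R_c^2))$. Lemma \ref{lem:couple}(b) and \eqref{eq:true} now apply with $\ell\ge\Lambda^{0.7}R_c/4$, which is much larger than $\ell_0$. So the cell of $u$ is missed with probability at most $\exp(-\Lambda^{0.45})$.

\emph{Refinement.} Suppose the accepted cells of $\V_{c-1}$ are given. If $J_c=1$, keep them. Otherwise score their children on layer $c$ of the main rows, omitting rows whose window contains the child. Use the state \eqref{eq:state} with $c'=c-1$ and $d=1$, and use $(1,\lceil\sqrt{v_c}/\Gamma\rceil)$-smoothing. For $c=1$ use the exact state $0$ without smoothing. A child \emph{passes} if its total is at least $(1-2\eta)\ell_c$. It is accepted if it is the only child of its parent that passes.

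There are at most $2K$ parents. The layer-$c$ symbols of unoccupied children affect neither the observations nor the earlier decisions. By \eqref{eq:null}, the expected number of them that pass is at most $2Ke^{-\eta\ell_c}$.

With the true states, Lemma \ref{lem:couple}(a) and \eqref{eq:true} apply with $\ell=(1-o(1))\ell_c$. Thus the cell of an isolated variable exceeds the passing score by at least one, except with probability $\exp(-\Omega(\ell_0/\log\Lambda))$.

Let $m_c$ count the accepted unoccupied cells together with the salient variables that are non-isolated or outside the accepted cells. It bounds the $\ell_1$-error at level $c$. We have shown that $m_0\le3m_*$. The estimates above and Lemma \ref{lem:stable} give $m_c\le\Gamma^{O(1)}\max(m_{c-1},m_*)$. There are $c_1=O((\log\Lambda)^2)$ steps, so the stated bound follows. In particular, the errors stay below $m$ throughout.
\end{proof}

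\subsection*{Repair}

This part concerns cases (ii) and (iii), in which $\sigma\ge\Gamma^6/\sqrt\Lambda$. Let $H$ be the power of two in $[\sigma/\Gamma^5,2\sigma/\Gamma^5)$. For $(T,Y)$ from an ideal row, define
\[
\Delta(x)=\TV\big((T+x,Y),(T,Y)\big),\qquad x\in\Z .
\]
This function is even and subadditive. By (F1) and the triangle inequality,
\begin{equation}\label{eq:shift}
\E\,\TV(W_{T+x},W_T)\le\Delta(x)+O(|x|/\sigma).
\end{equation}
Call $d\ge1$ \emph{invisible} if $\max_{0\le z\le H}\Delta(dz)$ is negligible.

The procedure below has finitely many discrete parameters, which depend only on the model. For each $D$ we use the choice with the smallest overall failure probability. It therefore suffices to prove success along some subsequence of any given subsequence. So we may assume that, for each $1\le x\le b$, each of $\Delta(x)$ and $\max_{0\le z\le H}\Delta(xz)$ is either negligible or $\gtrsim1$.

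\begin{lemma}\label{lem:visible}
The integer $1$ is not invisible.
\end{lemma}

\begin{proof}
Suppose that it is. By \eqref{eq:poi}, $T-\tau_{c_1}$ can be coupled with a Poisson($\lambda$) variable independent of $\tau_{c_1}$. This variable lies within $H$ of $\lfloor\lambda\rfloor$ except with negligible probability. Also $\tau_{c_1}+\lfloor\lambda\rfloor\approx\Bin(K,p)$, by (F1). By \eqref{eq:shift} we may therefore replace $Y$, at negligible cost in total variation, by a sample from $W_{\tau_{c_1}+\lfloor\lambda\rfloor}$.

After this replacement $\E[(B-\bar B)g]=0$ for each fine layer $c\le w$. By Cauchy--Schwarz, this expectation was negligible before the replacement. Then \eqref{eq:idealmean} makes every such $R_c$ negligible, contradicting $\Rfi>\eta I$.
\end{proof}

\begin{lemma}\label{lem:repair}
There is a $d_*$, either zero or invisible, with the following property. Consider either
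\begin{itemize}
\item $\V=\V'=\V_{c_1}$ in case (ii), with $K''=K$; or
\item the partition $\V$ into single variables, with $\V'$ one class and $K''=K'$.
\end{itemize}
Let $\hat\kappa$ be a $0/1$ estimate that is wrong on at most $m$ cells of $\V'$. Using $O(K''/\Gamma^2)$ fresh rows, the decoder obtains w.o.p.\ a new estimate on $\V'$ such that $\hat\kappa-\kappa$ is a multiple of $d_*$. Correct entries are unchanged, and all entries lie in $\{0,\ldots,b\}$, or in $\{0,1\}$ for single variables.
\end{lemma}

\begin{proof}
We describe a test at scale $h\le H$ and then apply it at most twice.

\emph{The test.} Suppose that the errors $e=\hat\kappa-\kappa$ are multiples of $d_0\ge1$. Put $\theta=\Gamma^6h^2/K''$, which is negligible, and define $p'$ by $K(p-p')=(1-p')\Gamma^6h^2$. Take $\Gamma$ blocks of $\lceil K''/\Gamma^3\rceil$ rows. Each block has a pattern of density $p'$ on $\V$. Each row adds a layer of density $\theta$ on $\V'$, with symbols $\xi_V$.

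Fix a cell $V\in\V'$, a block in whose pattern $V$ is off, a proposed value $y_0$ for $\kappa_V$, an integer $t$ with $|t|\le D$, and a test function $f$ with values in $[0,1]$. In each row compute
\[
f\Big(t+y_0\xi_V+\sum_{V'\ne V}\hat\kappa_{V'}\xi_{V'},\ Y\Big),
\]
where the sum runs over the cells of $\V'$ that are off in the pattern. Compare the averages over the rows with $\xi_V=1$ and with $\xi_V=0$. Reject $y_0$ if they differ by more than $1/(\Gamma h)$ for some block, some $t$ and some $f$ in a list of $O(1)$ functions. Both sets contain at least $\Gamma^3h^2/2$ rows w.o.p. By Hoeffding's inequality, all sampling errors are $o(1/(\Gamma h))$ w.o.p.

Condition on the pattern, and let $t_0$ be its count. Put
\[
T_0=t_0+\sum_{V'\ne V}\kappa_{V'}\xi_{V'},\qquad \varepsilon=\sum_{V'\ne V}e_{V'}\xi_{V'},\qquad s=t-t_0,\qquad x=y_0-\kappa_V .
\]
W.o.p.\ the correctly estimated, singly occupied cells contribute to $T_0$ a binomial of mean $\Omega(\Gamma^6h^2)$, independent of $\varepsilon$. By (F1), the laws of $(T_0+\kappa_V,\varepsilon)$ and $(T_0,\varepsilon)$ are within $O(1/(\Gamma^3h))$. The difference of the two conditional means is therefore
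\begin{equation}\label{eq:contrast}
\E\,\partial_xf(T_0+s+\varepsilon,Y_0)+O(1/(\Gamma^3h)),
\end{equation}
where $Y_0\sim W_{T_0}$ and $\partial_xf(t,y)=f(t+x,y)-f(t,y)$. For $x=0$ the first term vanishes. So the true value is never rejected.

Now let $x\ne0$, and suppose that some $f$ in the list satisfies
\begin{equation}\label{eq:power}
|\E\,\partial_xf(T,Y)|\gtrsim\frac1h,\qquad |\partial_xf|=O\Big(\frac1h\Big),\qquad
|\partial_xf(t+j,y)-\partial_xf(t,y)|=O\Big(\frac{|j|}{h^2}\Big)\ \ (j\in d_0\Z).
\end{equation}
Take for $s$ the multiple of $d_0$ nearest to $-\E\varepsilon$. Then $\E|s+\varepsilon|\le2\E|\varepsilon-\E\varepsilon|=O(\sqrt{\theta m})\le\delta h$. So \eqref{eq:contrast} equals $\E\,\partial_xf(T_0,Y_0)\pm\delta/h$.

Averaged over patterns in which $V$ is off, $T_0\approx\Bin(K,p)$. Indeed, by (F3) and (F2), both laws are close to that of an independent sum $\Bin(K,p')+\Poi(K(p-p'))$. Hence $h\,\E\,\partial_xf(T_0,Y_0)$ is a bounded function of the pattern whose mean is $\gtrsim1$ in absolute value. It is thus $\gtrsim1$ in absolute value for a fraction $\gtrsim1$ of the patterns. One of the $\Gamma$ blocks has such a pattern w.o.p., and then $y_0$ is rejected.

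After the test we keep $\hat\kappa_V$ if it survives. Otherwise we replace it by any surviving value in the permitted range.

\emph{First round.} Take $h=d_0=1$. For each $x$ with $|x|\le b$ and $\Delta(x)\gtrsim1$, list the indicator of a set attaining $\Delta(x)$. It satisfies \eqref{eq:power}. If no $\Delta(x)$ with $1\le x\le b$ is negligible, the result is exact and we put $d_*=0$.

Otherwise let $d$ be the least such $x$. By subadditivity, $\Delta(x)\gtrsim1$ for all $|x|\le b$ not divisible by $d$. So the remaining errors are multiples of $d$. If $d$ is invisible, put $d_*=d$ and stop.

\emph{Second round.} Suppose that $d$ is not invisible. For $h$ a power of two, let $\nu_h$ be the law of $(T+dz+dz',Y)$, where $z,z'$ are independent and uniform on $\{0,\ldots,h-1\}$. Let $s_h$ be the distance between $\nu_h$ and its shift by $d$. The law $\nu_{2h}$ is a mixture of the shifts of $\nu_h$ by $0$, $dh$ and $2dh$, so $\TV(\nu_{2h},\nu_h)\le2hs_h$. For $0\le j\le H$ this gives
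\[
\Delta(dj)\le2\TV(\nu_H,\nu_1)+Hs_H\le4\sum_{h\le H}hs_h .
\]
The sum has $O(\Lambda)$ terms, so $hs_h\gtrsim1$ for some $h\le H$. Since $s_h\le\Delta(d)$ is negligible, so is $1/h$.

Let $f_0$ be the indicator of a set attaining $s_h$, and put $f(t,y)=\E f_0(t+dz+dz',y)$. Then $|\E\,\partial_df(T,Y)|=s_h$. The first and second differences of $f$ with step $d$ are at most $1/h$ and $2/h^2$. Hence \eqref{eq:power} holds with $d_0=d$ for every nonzero multiple $x$ of $d$ with $|x|\le b$. A test at this scale, with fresh rows, rejects all the wrong values that survived the first round. We put $d_*=0$.
\end{proof}

By Lemma \ref{lem:visible}, $d_*\ne1$. So for single variables the repair is always exact.

\subsection*{Decoding the fine layers}

\begin{lemma}\label{lem:fine}
In cases (ii) and (iii), using $o(N)$ further rows, the decoder finds $S$ with probability tending to one.
\end{lemma}

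\begin{proof}
\emph{The first $w'$ classes.} Some fine layer $c\le w$ has $R_c=\Omega(1/\Lambda)$. For each class $j\le w'$, add $\lceil\Lambda^4\rceil$ blocks of $\lceil K'\Lambda^4\rceil$ rows, which is $o(N)$ rows in all. Each block has a pattern of density $p_{c-1}$ on single variables. Each row adds a layer on class $j$ and a layer on class $j+1$, of densities
\[
\frac{v_c}{(1-p_{c-1})K'}\qquad\text{and}\qquad\frac{K(p-p_c)}{(1-p_{c-1})K'} .
\]
Accept a variable of class $j$ if its total score for the first of these layers is at least $\Lambda^2$, in some block and for some constant state in $\{0,\ldots,K\}$. By \eqref{eq:null}, w.o.p.\ no non-salient variable is accepted.

Let $u$ be salient. In each block, with probability $\Omega(1/\Lambda)$, $u$ is off and the pattern count $t_0$ is typical with $R_c(t_0)\ge R_c/2$. Such a block exists w.o.p. By (F2), its rows couple with the ideal row started at $(c-1,t_0)$, with $G$ the active salient variables of class $j$. Then \eqref{eq:true} applies with $\ell=\Omega(\Lambda^3)$. So these classes are found exactly w.o.p.

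\emph{The coarse count in case (ii).} Apply Lemma \ref{lem:coarse} and then Lemma \ref{lem:repair}. If $d_*=0$, the coarse count of every main row is known. Otherwise estimate it by \eqref{eq:state} with $d=d_*$, and use $(d_*,H)$-smoothed scores below.

\emph{The coarse count in case (iii).} For each of the $\Gamma$ patterns add $\lceil\sqrt K\rceil$ rows. Each consists of the pattern and a layer of density $\lambda/((1-p_{c_1})K')$ on class 1. The number $F$ of salient variables switched on by this layer is known, because class 1 is known. By (F2), $F\approx\Poi(\lambda)$.

Let $\mathcal L_t$ be the likelihood of these rows if the pattern count is $t$. Retain the typical $t$ for which $\mathcal L_t\ge e^{-\Lambda^2}\max_{0\le t'\le K}\mathcal L_{t'}$. Among them choose $\hat t$ to maximize $\Rfi(t)=\sum_{c_1<c\le w}R_c(t)$, for rows started at $(c_1,t)$.

By Markov's inequality the true count $t_0$ is retained w.o.p., and then $\Rfi(\hat t)\ge\Rfi(t_0)$. Let $\mathsf h_t^2=1-\E_F\int\sqrt{dW_{t+F}\,dW_{t_0+F}}$. Markov's inequality for $\sqrt{\mathcal L_t/\mathcal L_{t_0}}$ shows that $t$ is retained with probability at most $\exp(\Lambda^2/2-\sqrt K\,\mathsf h_t^2)$. Hence, w.o.p.,
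\begin{equation}\label{eq:pilot}
\E_F\,\TV(W_{\hat t+F},W_{t_0+F})\le\delta .
\end{equation}
We use $\hat t$ as the coarse count of the main rows with this pattern.

\emph{The remaining classes.} Treat $j=w'+1,\ldots,\Gamma$ in order, supposing that all earlier classes are known exactly. For $1\le s<w'$, class $j$ carries layer $c_1+s$ in group $j-s$. The earlier fine layers of that group lie on known classes. As the state, take the coarse count just described plus the number of salient variables switched on by those layers.

The candidates are the variables of class $j$. In case (ii) we keep only those in the cells accepted in Lemma \ref{lem:coarse}. Accept a candidate provisionally if its total score over these groups is at least $(1-2\eta)N\Rfi/K$. This threshold is $\Omega(\Lambda)$. By \eqref{eq:null}, \eqref{eq:budget} and \eqref{eq:size}, the expected number of non-salient variables accepted is $KD^{-\Omega(1)}$.

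Let $u$ be salient, and let $G$ be the set of active salient variables of its class. We check the coupling required by Lemma \ref{lem:score}. By (F2), both $q|G|$ and $\bar B$ are $v_c\pm\delta\sqrt{v_c}$ w.o.p. So it suffices to match the states, the layer counts and the observations.

In case (ii), first use the true coarse count. Smoothing adds to it a shift $d_*z$, which is zero if $d_*=0$. By (F3) and \eqref{eq:poi}, the final count is $\approx\Bin(K,p)$. By invisibility and \eqref{eq:shift}, we may add the same shift to the final count before drawing the observation. The shifted coarse count is $\approx\Bin(K,p_{c_1})$ by (F3) and (F1), and the fine layers are matched by \eqref{eq:poi}. Thus \eqref{eq:true} applies with $\ell=N\Rfi/K$. By Lemma \ref{lem:stable}, using the estimated coarse counts changes the total by more than one for at most $m_*\exp(O((\log\Lambda)^4))$ salient variables.

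In case (iii), condition on the patterns and on the estimates $\hat t$. By \eqref{eq:pilot} and \eqref{eq:poi}, each row couples with the ideal row started at $(c_1,\hat t)$. Thus \eqref{eq:true} applies with
\[
\ell\ge\frac NK\cdot\frac1\Gamma\sum_{\text{patterns}}\frac{\mathbf 1\{u\text{ off}\}}{1-p_{c_1}}\,\Rfi(t_0).
\]
The summands are independent, are $O(\Lambda)$, and have mean $\Rfi\pm\delta$. By Hoeffding's inequality, $\ell\ge(1-o(1))N\Rfi/K$ w.o.p.

In both cases the provisional set for class $j$ has at most $m$ errors. Lemma \ref{lem:repair}, with fresh rows, makes it exact, and the induction continues. All the repairs together use $O(K/\Gamma^2)$ rows.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

In case (i), \eqref{eq:budget} and \eqref{eq:size} show that the cells of $\V_{c_1}$ are single variables. Lemma \ref{lem:coarse} then gives $|\hat S\triangle S|\le m$. In cases (ii) and (iii), Lemma \ref{lem:fine} gives $\hat S=S$.

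All rows are drawn in advance, and their number is $(1+o(1))N\le(1+\epsilon)KL/I$. Each decoding step loops over polynomially many candidates, states and rows. The functions $g_c$ and $f$ are computed from polynomially many linear combinations of the likelihoods. The decoder is therefore polynomial-time. \qed

\subsection*{Proof of Theorem \ref{thm:exact}}

It suffices to exclude case (i). Under (a), Lemma \ref{lem:rates} gives $\Rco\le\eta c_1=o(I)$, and hence $\Rfi\ge(1-\eta-o(1))I$.

Under (b), consider the values $A^{c_1}$ after the coarse layers of an ideal row. They arise from $X_S$ by changing each one to a zero with probability $(1-\eta)^{c_1}\ge\Gamma^{-O(1)}>K^{-\beta}$. So they are a degraded version of $\tilde X_S$, and $I(T;Y|\tau_{c_1})\ge I(X_S;Y|\tilde X_S)$. Lemma \ref{lem:rates} now gives $\Rfi>\eta I$, once $\eta$ is chosen small enough in terms of the lower limit in (b). \qed

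\end{document}
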